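# HOW MANY REGENERATIVE CYCLES DOES A STOCHASTIC APPROXIMATION STEP NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Glynn (1986) minimized the steady-state mean of a Markov chain by a Robbins–Monro recursion that uses two independent cycles per step. We determine how many cycles are needed for any real-analytic function of cycle expectations without critical points, on a connected open set of attainable values. The update must be a fixed function of the current cycles, and its mean must have the sign of the derivative for all smoothly parameterized finite chains. The answer is either infinity or the degree of one polynomial attached to the criterion, and we decide which case occurs. In steady state, two cycles suffice only for criteria that are locally monotone functions of a ratio. The Sharpe ratio needs exactly three cycles, and skewness four. The mean plus an $L^p$ penalty, for an integer $p\ge2$, needs $3p-1$ when $p$ is odd, and no finite number suffices when $p$ is even.

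## 1. INTRODUCTION

The steady-state mean of a regenerative process is a ratio $\alpha=u/\ell$ of cycle expectations. Glynn (1986) avoided the bias of ratio estimators by estimating $u'\ell-u\ell'$ in place of $\alpha'$. This quantity has the correct sign, and two independent cycles estimate it without bias. We ask how far this device reaches. Which criteria can be optimized with a fixed number of cycles per step, and what is the smallest number?

Earlier work treats particular procedures or particular quantities to be estimated. L'Ecuyer and Glynn (1994) point out that fixed run lengths can lead to a wrong limit. Tamar, Di Castro and Mannor (2012) note that one cycle cannot estimate the gradient of a variance without bias, and they handle variance and Sharpe ratio criteria on two time scales. Levy et al. (2020) bound the bias of mini-batch methods for conditional value-at-risk (CVaR). Davis and Recht (2025) show that fixed-batch updates with binary rewards follow the gradient of a monotone transform of the success probability. One can also leave the fixed-batch setting, by storing running estimates (Marbach and Tsitsiklis 2001) or by randomizing the sample size (Blanchet and Glynn 2015).

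Our starting point is the observation of Halmos (1946) that the mean of a function of $k$ independent observations is a polynomial of degree at most $k$ in their law. The closest use of it that we know is by Casalaina-Martin et al. (2017), who apply real algebraic geometry to bound the number of observations needed to elicit the *value* of a functional. Here only the *sign of a derivative* is prescribed, as in the sign representations of Minsky and Papert (1969). The update may be nonlinear in the derivative estimates, and this freedom turns out to matter. To our knowledge, the resulting minimum has not been determined before.

Section 2 defines the problem and shows that, for regular updates, a correct sign is necessary and sufficient for convergence. Section 3 gives the exact number of cycles and describes the criteria for which it is finite. Section 4 specializes to steady-state criteria and includes a finite-difference algorithm. Section 5 concludes, and the proofs are in the appendices.

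## 2. DESCENT RULES FOR MARKOV CHAINS

Fix a nonempty set $C\subset\mathbb R^d$ of possible cost vectors. A *model* is a family of transition matrices $P(\theta)$ and costs $f(\theta,i)\in C$ on a finite state space, indexed by an open interval, such that:

(2.1) $P(\theta)$ is irreducible, and its set of positive entries does not depend on $\theta$.

(2.2) $P$ and $f$ are infinitely differentiable in $\theta$.

(2.3) There is a nonempty set $A$ of states whose rows in $P(\theta)$ coincide for every $\theta$.

A cycle starts from $X_0\in A$ and ends at $T=\min\{j\ge1:X_j\in A\}$. Its *record* consists of the data used by the likelihood ratio method:

$$\xi=\Big(f(\theta,X_j),\ f'(\theta,X_j),\ \frac{P'(\theta,X_{j-1},X_j)}{P(\theta,X_{j-1},X_j)}\Big)_{1\le j\le T}.$$

Let $Y$, $\dot Y$ and $D$ be the sums of these three entries over the cycle. Fix a polynomial map $\phi:\mathbb R\times\mathbb R^d\to\mathbb R^m$, and put

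$$Z=\phi(T,Y),\qquad W=\phi_Y(T,Y)\dot Y+ZD,\qquad x(\theta)=E_\theta Z .$$

On compact parameter sets, the entries of $\xi$ are bounded and $T$ has a uniformly geometric tail. Termwise differentiation therefore shows that $x$ is smooth and that $E_\theta W=x'(\theta)$, as in Glynn (1986).

The criterion is $\alpha(\theta)=g(x(\theta))$. Let $\mathcal Z=\{\phi(t,c_1+\dots+c_t):t\ge1,\ c_j\in C\}$ be the set of possible values of $Z$. We assume throughout:

(2.4) The domain $U$ of $g$ is a nonempty connected open subset of the convex hull of $\mathcal Z$.

(2.5) $g$ is real analytic, and $\nabla g\ne0$ everywhere on $U$.

A *$k$-cycle rule* is a measurable real function $G$ of $k$ records that is integrable in every model. It may depend on $C,\phi,U,g$, but not on the model. Its *drift* is $h(\theta)=E_\theta G(\xi_1,\dots,\xi_k)$, where the records are independent.

We call $G$ a *descent rule* if, in every model,

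$$h(\theta)\alpha'(\theta)>0\quad\text{whenever } x(\theta)\in U\text{ and }\alpha'(\theta)\neq0. \tag{2.6}$$

The *cycle number* $\kappa$ of $g$ is the least $k$ for which a descent rule exists, with $\kappa=\infty$ if there is none.

Let $\Lambda=[-1,1]$, and let $\Pi$ be the projection onto $\Lambda$. A rule and positive gains $a_n$ define the following procedure.

**ALGORITHM A:**

1. Select $\theta_0\in\Lambda$.
2. At step $n\ge1$, simulate $k$ new independent cycles at $\theta_{n-1}$, and set $\eta_n=G(\xi_1,\dots,\xi_k)$.
3. Set $\theta_n=\Pi(\theta_{n-1}-a_n\eta_n)$, and return to 2.

A model is *unimodal* if it is defined on $\Lambda$, if $x(\Lambda)\subset U$, and if $\alpha'(\theta)$ has the sign of $\theta-\theta^*$ on $\Lambda$ for some $\theta^*\in(-1,1)$.

A rule is *regular* if it satisfies the following growth condition. For each bound on the entries, $|G|$ and the Lipschitz constant of $G$ on records of given lengths are bounded by a polynomial in the total length. Every polynomial in the pairs $(Z_j,W_j)$ is regular.

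**(2.7) THEOREM.** *Let $G$ be a regular rule.*

*(a) If $G$ is a descent rule, then $\theta_n\to\theta^*$ a.s. in every unimodal model, whenever $\sum a_n=\infty$ and $\sum a_n^2<\infty$.*

*(b) Otherwise there are a unimodal model and a starting point for which, with $a_n=a/n$,*

$$P\{|\theta_n-\theta^*|\ge1/2\text{ for all }n\}\to1\quad\text{as }a\downarrow0 .$$

The proof is in Appendix 1. Thus even a zero drift at one nonstationary point rules out universal convergence.

## 3. THE CYCLE NUMBER

Think of $v\in\mathbb R^m$ as a possible value of $x'(\theta)$. The criterion is stationary on the hypersurface

$$\Sigma=\{(x,v)\in U\times\mathbb R^m:\nabla g(x)\cdot v=0\}.$$

If some nonzero real polynomial in $(x,v)$ vanishes on $\Sigma$, let $F$ be one of least total degree. We shall see that $F$ is unique up to a constant factor.

Any polynomial $F$ of degree $k$ defines a $k$-cycle rule $G_F$. In each monomial, replace the $j$th factor by the corresponding coordinate of $(Z_j,W_j)$. By independence, $G_F$ has drift $F(x(\theta),x'(\theta))$.

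**(3.1) THEOREM.** *Assume (2.4)–(2.5).*

*(a) If $F$ exists and its zero set in $U\times\mathbb R^m$ is exactly $\Sigma$, then $\kappa=\deg F$, and one of $\pm G_F$ is a regular descent rule. In every other case $\kappa=\infty$.*

*(b) In every model, the drift of any descent rule vanishes wherever $F(x(\theta),x'(\theta))=0$, even if $x(\theta)\notin U$.*

*(c) Every descent rule with exactly $\kappa$ cycles has drift $cF(x(\theta),x'(\theta))$, for a constant $c$ that does not depend on the model.*

The proof is in Appendix 2. Its lower bound uses a single parameter value, so letting $G$ depend on $\theta$ would not reduce $\kappa$. From now on, when $\kappa<\infty$, we give $F$ the sign of $\nabla g(x)\cdot v$.

For a ratio, $F(x,x')=u'\ell-u\ell'$. So two cycles are necessary, and Glynn's drift is the only one that two cycles can provide, up to a factor not depending on the model.

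We next describe the criteria with finite cycle number. Number the coordinates so that $\partial_1g\not\equiv0$, and set $r=\nabla g/\partial_1g$. Let $K=\mathbb R(x)$ be the field of rational functions, and let

$$q=[K(r_1,\dots,r_m):K].$$

This degree counts the branches of the gradient direction, and it is infinite if some $r_j$ is transcendental.

**(3.2) THEOREM.** *Assume (2.4)–(2.5).*

*(a) If $q=1$, then $\nabla g$ is parallel to a vector $(b_1,\dots,b_m)$ of polynomials with no common factor, and $\kappa=1+\max_j\deg b_j$.*

*(b) If $q$ is even or infinite, then $\kappa=\infty$.*

*(c) Suppose $q>1$ and $\kappa<\infty$. Then*

$$r=a+tb,\qquad a,b\in K^m, \tag{3.3}$$

*where $t$ is one of the $r_j$. Moreover, $t$ is algebraic, and it is the only real root of its minimal polynomial on a dense open subset of $U$.*

*(d) Conversely, if $r$ has the form described in (c), then each point of a dense open subset of $U$ has a neighborhood on which the cycle number is finite.*

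The proof is in Appendix 3. Part (c) is the main restriction: however many expectations are involved, the partial derivatives of $g$ span only two dimensions over $K$. The reason is that the conjugates of $r$ must form a Sylvester–Gallai configuration.

As an illustration, $x_1+x_2^{1/3}$ has cycle number 5 on a domain with $x_2>0$, since $F=27x_2^2v_1^3+v_2^3$. Its optimal rule multiplies three derivative estimates. On the other hand, $x_1+x_2^{1/2}$ has $\kappa=\infty$ by (b), and $x_1+x_2^{1/3}+x_3^{1/3}$ has $\kappa=\infty$ by (c).

Part (a) also applies to the Sharpe ratio $EY/\sqrt{\operatorname{Var}Y}$ of a single cycle, the criterion of Tamar et al. (2012). With $Z=(Y,Y^2)$, its gradient is a positive multiple of $(2x_2,-x_1)$, so $\kappa=2$. When $f$ does not depend on $\theta$, an optimal rule is

$$G=Y_1Y_2(2Y_2-Y_1)D_1 ,$$

with the sign reversed for maximization. No second time scale is needed.

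## 4. STEADY-STATE CRITERIA

Now let the first coordinate of $Z$ be $T$. Write $x=(\ell,u_1,\dots,u_{m-1})$ and $v=(v_0,\dots,v_{m-1})$. A *steady-state criterion* has the form

$$g(x)=\psi(y),\qquad y=u/\ell .$$

When $Z=(T,Y)$, the $y_j$ are the stationary means of the components of $f$.

**(4.1) THEOREM.** *Let $g$ be a steady-state criterion satisfying (2.4)–(2.5).*

*(a) If $\nabla\psi$ is parallel to a vector $(b_1,\dots,b_{m-1})$ of polynomials in $y$ with no common factor, then*

$$\kappa=1+\max_{0\le j<m}\deg b_j,\qquad\text{where } b_0=-\sum_{j\ge1}y_jb_j .$$

*(b) If there is no such vector, then $\kappa\ge6$.*

*(c) Always $\kappa\ge2$. Equality holds if and only if $g$ is locally a strictly monotone function of a ratio of two linear forms in $x$.*

The ratio problem is therefore the only steady-state problem that two cycles can solve. The next result lists further exact values.

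**(4.2) COROLLARY.** *On any domain satisfying (2.4)–(2.5), the following cycle numbers hold. Here $c\ne0$, $p$ is an integer, and $\mu_p$ is the $p$th central moment of a scalar stationary cost.*

| Steady-state criterion | $\kappa$ |
|---|---|
| Mean $+\,c\mu_2$ | $3$ |
| Sharpe ratio, mean$/\sqrt{\mu_2}$ | $3$ |
| Time-average variance constant | $4$ |
| Central moment $\mu_p$, $p\ge2$ | $p+1$ |
| Standardized moment $\mu_p/\mu_2^{p/2}$, $p\ge3$ | $p+1$ |
| $y_1/y_2+\dots+y_{2p-1}/y_{2p}$, $p\ge1$ | $2p$ |
| $L^p$ penalty, $y_1+c\,y_2^{1/p}$, $p\ge3$ odd | $3p-1$ |
| $L^p$ penalty, $p\ge2$ even | $\infty$ |
| Mean $+\,c\sqrt{\mu_2}$ | $\infty$ |

The proofs of (4.1) and (4.2) are in Appendix 4.

In geometric language, (4.1)(a) says that the level sets of $\psi$ are leaves of an algebraic foliation of projective space, and that $\kappa$ is *the degree of this foliation plus two*. Steady-state criteria with $\kappa\le5$ thus come from foliations of degree at most three. For $m\ge4$, these have been classified in degree one by Jouanolou (1979) and in degree two by Cerveau and Lins Neto (1996). Da Costa, Lizarbe and Pereira (2021) give a structure theorem in degree three. Our proofs do not use these results.

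The "exceptional" foliation of Cerveau and Lins Neto has first integral

$$(z_3-z_1z_2+z_1^3/3)^2\big/(z_2-z_1^2/2)^3 .$$

With $z_j$ equal to the $j$th moment divided by $j!$, this is a constant times the squared skewness. That explains why skewness costs no more cycles than $\mu_3$.

Theorem (3.1)(b) also reaches criteria that are only piecewise analytic. Let the scalar cost take values in $\{0,1,2\}$, and let $y_1$ and $y_2$ be the stationary probabilities that it is at least 1 and at least 2. Its CVaR with tail probability $\beta\in(0,1)$ is

$$[\min(y_1,\beta)+\min(y_2,\beta)]/\beta .$$

**(4.3) COROLLARY.** *No rule, with any number of cycles, is a descent rule for this CVaR on both of the regions*

$$\{\ell>1,\ 0<y_2<y_1<\beta\}\quad\text{and}\quad\{\ell>1,\ 0<y_2<\beta<y_1<1\}.$$

Indeed, a descent rule for the first region has zero drift whenever $y_1'+y_2'=0$, by (3.1)(b). By Lemma (A2.1) below, some model in the second region has $y_2'=-y_1'\neq0$. There the CVaR has the nonzero derivative $y_2'/\beta$.

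Glynn's finite-difference algorithm also uses two cycles, one at each of two parameter values. This extends to every steady-state criterion with $\kappa<\infty$. As Appendix 3 shows, $F$ is homogeneous of degree $q$ in $v$.

**ALGORITHM B:**

1. Select $\theta_0\in\Lambda$.
2. At step $n\ge1$, independently simulate $\kappa-q$ cycles at $\theta_{n-1}$ and $q$ cycles at $\theta_{n-1}+c_n$.
3. In each monomial of $F$, replace the $x$-factors by coordinates of $Z$ from distinct cycles of the first group. Replace the $v$-factors in the same way from the second group. Divide the sum by $c_n^q$ to obtain $\eta_n$.
4. Set $\theta_n=\Pi(\theta_{n-1}-a_n\eta_n)$, and return to 2.

**(4.4) THEOREM.** *Let $g$ be a steady-state criterion satisfying (2.4)–(2.5), with $\kappa<\infty$. Consider a unimodal model defined on $[-1,1+c_1]$. If $c_n\downarrow0$ and*

$$\sum a_n=\infty,\qquad\sum a_nc_n<\infty,\qquad\sum a_n^2c_n^{-2q}<\infty,$$

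*then the iterates of Algorithm B converge a.s. to $\theta^*$.*

The proof is in Appendix 4. One admissible choice is $a_n=1/n$ and $c_n=c_1n^{-1/(4q)}$.

## 5. CONCLUSION

The number of cycles that a step needs is determined by the algebraic geometry of the criterion's level sets. Criteria that look alike can behave very differently. Built from the same two stationary moments, the Sharpe ratio needs three cycles, while the mean plus a multiple of the standard deviation cannot be handled by any fixed number.

The lower bounds concern fixed rules that see only the current records and must work for all models. They do not apply to methods with memory, auxiliary decision variables, or unbounded batch sizes. We have also not addressed variance, and the rule with the fewest cycles need not be the most efficient per simulated transition.

## APPENDIX 1: PROOF OF THEOREM 2.7

Let $G$ be regular, and work on a compact parameter interval. The geometric tail of $T$ bounds $E_\theta G^2$ uniformly.

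The drift is a sum over $k$-tuples of paths. Each term is Lipschitz in $\theta$. Its derivative is bounded almost everywhere by the probability of the tuple times a fixed polynomial in the total length. These bounds have a uniformly bounded sum, so $h$ is Lipschitz.

**Part (a).** We use the theorem of Robbins and Siegmund (1971). It states that if $V_n,B_n\ge0$ are adapted and

$$E[V_n\mid\mathcal F_{n-1}]\le V_{n-1}-B_{n-1}+\delta_n$$

with summable constants $\delta_n\ge0$, then a.s. $V_n$ converges and $\sum B_n<\infty$.

Take $V_n=(\theta_n-\theta^*)^2$. Projection cannot increase $V_n$, so

$$E[V_n\mid\mathcal F_{n-1}]\le V_{n-1}-2a_n(\theta_{n-1}-\theta^*)h(\theta_{n-1})+O(a_n^2). \tag{A1.1}$$

The function $(\theta-\theta^*)h(\theta)$ is continuous, and it is positive away from $\theta^*$. Since $\sum a_n=\infty$, the limit of $V_n$ must be zero.

**Part (b).** The argument is related to the analysis of touchpoints by Pemantle (1991). Suppose that (2.6) fails at $\bar\theta$ in some model, with $\alpha'(\bar\theta)>0$ and $h(\bar\theta)\le0$. Reparameterize the model by

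$$\gamma(\theta)=\bar\theta+\int_0^\theta(1+2s)e^{-Rs^2}\,ds .$$

For large $R$, the range of $\gamma$ lies in a neighborhood of $\bar\theta$ on which $x\in U$ and $\alpha'>0$. The new model is then unimodal with $\theta^*=-1/2$.

Since $\gamma'(0)=1$, the new record at $0$ has the law of the old record at $\bar\theta$. The new drift therefore satisfies $h(0)\le0$. Hence $h(\theta)\le\Gamma\theta$ on $[0,1]$ for some $\Gamma>0$.

Start from $\theta_0=1$, with $a\Gamma\le1/4$. Put

$$\rho_n=\prod_{j\le n}(1-\Gamma a_j),\qquad M_n=\sum_{j\le n}\frac{a_j\,(\eta_j-h(\theta_{j-1}))}{\rho_j}.$$

We have $1\ge\rho_n\ge c\,n^{-1/4}$ for an absolute constant $c>0$. So $M$ is a martingale with $\sup_nEM_n^2=O(a^2)$. By Doob's inequality, the event $\{\sup_n|M_n|<1/4\}$ has probability $1-O(a^2)$.

On this event, suppose that there is a first $N$ with $\theta_N\le0$. Let $j<N$ be the last earlier time with $\theta_j=1$. For $j<n\le N$, projection at the upper endpoint is inactive, so

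$$\theta_n/\rho_n\ge\theta_{n-1}/\rho_{n-1}-(M_n-M_{n-1}).$$

Summing gives $\theta_N/\rho_N\ge1/\rho_j-1/2>0$, a contradiction. Thus all iterates are positive on this event.

If instead $\alpha'(\bar\theta)<0$ and $h(\bar\theta)\ge0$, use $1-2s$ in $\gamma$, start from $-1$, and reflect the argument. ∎

## APPENDIX 2: PROOF OF THEOREM 3.1

Let $\mathcal N$ be the set of all laws of a record, over all models and parameter values. For $\nu\in\mathcal N$, put $s(\nu)=(E_\nu Z,E_\nu W)$. Let $O$ be the interior of the convex hull of $\mathcal Z$.

**(A2.1) LEMMA.** *The set $\mathcal N$ is convex, and $s(\mathcal N)\supset O\times\mathbb R^m$.*

*Proof.* Take finitely many models, shifted so that the parameter value of interest is $0$, and positive weights summing to one. Form the disjoint union of the state spaces, with $A$ the union of the return sets. From $A$, choose a model according to the weights, and make that model's first transition.

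The resulting chain satisfies (2.1)–(2.3). The weights cancel in $P'/P$, so its record has the required mixture law.

Now let $x\in O$ and $v\in\mathbb R^m$. Choose finitely many $z_j\in\mathcal Z$ whose convex hull contains $x$ in its interior. There are $w_j>0$ and real $w_j'$ with

$$\sum w_j=1,\qquad\sum w_jz_j=x,\qquad\sum w_j'=0,\qquad\sum w_j'z_j=v .$$

For each $j$, build a deterministic path of states whose costs produce $z_j$, and put its last state in $A$. From $A$, enter path $j$ with probability $w_j+\theta w_j'$. At $\theta=0$, this model has $s=(x,v)$. ∎

One may also insist on a single return state, with a fixed cost and no loop. The same proof then applies after merging the return states, with $\mathcal Z$ restricted to the cycles that such chains can produce.

**The ideal of $\Sigma$.** By (2.5), $\Sigma$ is a vector bundle over $U$. It is thus a connected analytic manifold of dimension $2m-1$. A polynomial that vanishes on a nonempty open part of $\Sigma$ vanishes on all of it, and the ideal $I$ of such polynomials is prime.

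If $I\ne0$, a nonzero member $F$ of least degree is therefore irreducible. Two coprime polynomials in $2m$ variables have a common zero set of dimension at most $2m-2$. Hence $F$ divides every member of $I$.

**Lower bound.** Let $G$ be a $k$-cycle descent rule, and fix $s_*\in\Sigma$. By the lemma, there are $\nu_0,\dots,\nu_{2m}\in\mathcal N$ such that the points $s(\nu_j)$ are the vertices of a simplex with $s_*$ in its interior.

Let $\nu\in\mathcal N$ be arbitrary. For $(s,t)\in\mathbb R^{2m}\times\mathbb R$, define affine functions $w_j(s,t)$ by

$$\sum w_j=1-t,\qquad\sum w_j\,s(\nu_j)=s-t\,s(\nu).$$

Set

$$H(s,t)=\int G\;d\Big(t\nu+\sum_jw_j(s,t)\nu_j\Big)^{\otimes k}.$$

All mixed integrals are finite, because $G$ is integrable under the equally weighted mixture. Thus $H$ is a polynomial of degree at most $k$. The polynomial $H(\cdot,0)$ does not depend on $\nu$, and $H(s(\nu),1)$ is the drift under $\nu$.

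For $s=(x,v)$ near $s_*$ and small $t\ge0$, all the $w_j$ are positive. The measure in parentheses then belongs to $\mathcal N$, and its mean of $(Z,W)$ is $s$. By (2.6), $H(s,t)$ has the sign of $\nabla g(x)\cdot v$ off $\Sigma$.

The latter function changes sign across $\Sigma$. So $H(\cdot,t)$ vanishes on $\Sigma$ near $s_*$, and $H(\cdot,0)\not\equiv0$. Consequently, each coefficient of $H$ as a polynomial in $t$ lies in $I$. It follows that $F$ exists and

$$H(s,t)=F(s)\,Q(s,t)$$

for a nonzero polynomial $Q$. In particular, $k\ge\deg F$.

Evaluation at $(s(\nu),1)$ proves (b). If $F$ had a zero in $U\times\mathbb R^m$ outside $\Sigma$, the lemma would provide a $\nu$ with those means, and (b) would contradict (2.6).

If $k=\deg F$, then $Q$ is constant. It is determined by $H(\cdot,0)$, so it does not depend on $\nu$. Together with the upper bound below, this proves (c).

**Upper bound.** Suppose that the zero set of $F$ in $U\times\mathbb R^m$ is $\Sigma$. The sets $\{\nabla g(x)\cdot v>0\}$ and $\{\nabla g(x)\cdot v<0\}$ are connected, being bundles of half-spaces over $U$. So $F$ has a constant sign on each.

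Some first partial derivative of $F$ is a nonzero polynomial of smaller degree. It cannot vanish on all of $\Sigma$, so $F$ takes both signs near some point of $\Sigma$. The two signs are therefore opposite, and one of $\pm G_F$ satisfies (2.6). ∎

## APPENDIX 3: PROOF OF THEOREM 3.2

**Factorization of $F$.** Put $K_g=K(r_1,\dots,r_m)$ and $\lambda=r\cdot v\in K_g[v]$. The coefficient of $v_1$ in $\lambda$ is 1. Substituting $v_1=-\sum_{j\ge2}r_jv_j$ shows that a polynomial vanishes on $\Sigma$ exactly when $\lambda$ divides it in $K_g[v]$.

Suppose that $F$ exists. For generic real $(v_2,\dots,v_m)$, the function $-\sum_{j\ge2}r_jv_j$ is a root of the nonzero polynomial $F(x,\cdot,v_2,\dots,v_m)$ over $K$. Taking $m-1$ linearly independent choices shows that every $r_j$ is algebraic. Thus $q=\infty$ implies $\kappa=\infty$.

Now let $q<\infty$. The form $\lambda$ has $q$ distinct conjugates $\lambda_1=\lambda,\dots,\lambda_q$ over $K$, each with $v_1$-coefficient 1. Their product lies in $K[v]$, and it divides every member of $K[v]$ that $\lambda$ divides. Hence $F$ exists and

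$$F=c(x)\,\lambda_1\cdots\lambda_q , \tag{A3.1}$$

where $c\in K$ makes the coefficients of $F$, as a polynomial in $v$, coprime polynomials in $x$.

If $q$ is even, then $F(x,-v)=F(x,v)$. So $F$ cannot have the sign of $\nabla g(x)\cdot v$. This proves (b).

**Part (a).** If $q=1$, then $F=b(x)\cdot v$ with coprime $b_j$. Write $b=\rho\nabla g$, where $\rho=b\cdot\nabla g/|\nabla g|^2$ is analytic on $U$.

Suppose that $\rho$ vanished at some point. Its holomorphic extension would vanish on a complex hypersurface near that point, and so would all the $b_j$. This is impossible for coprime polynomials. Therefore $F$ has zero set $\Sigma$, and Theorem (3.1) gives (a).

**Part (c).** Let $\tau$ be a primitive element of $K_g$ over $K$. Write $r_j=R_j(\tau)$, where $R_j$ is a polynomial over $K$ of degree less than $q$.

Take a ball in $U$ on which the rational functions involved are defined and the minimal polynomial of $\tau$ has distinct roots. These roots $\tau_1=\tau,\dots,\tau_q$ are complex-valued analytic functions on the ball. They generate a splitting field $E$ over $K$. The coefficients of $\lambda_i$ form row $i$ of the matrix $(R_j(\tau_i))$.

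Fix a point $x$ of the ball at which no nonzero minor of this matrix vanishes. Such points, over all such balls, fill a dense open subset of $U$. At $x$, a set of rows is dependent over $\mathbb C$ exactly when it is dependent over $E$.

We now regard the $\lambda_i$ as $q$ distinct points of complex projective space. They have two symmetries:

- The set of points is invariant under complex conjugation.
- The Galois group of $E$ permutes the points transitively and preserves collinearity.

Since $\kappa<\infty$, Theorem (3.1) and (A3.1) show that every real $v$ with $\lambda_i(v)=0$ satisfies $\lambda_1(v)=0$. Thus $\lambda_1$ is a real linear combination of $\operatorname{Re}\lambda_i$ and $\operatorname{Im}\lambda_i$. Comparing coefficients of $v_1$ gives, for $i\ge2$,

$$\lambda_i=\lambda_1+\zeta_ie_i . \tag{A3.2}$$

Here $e_i$ is a nonzero real linear form in $v_2,\dots,v_m$, and $\zeta_i$ is not real. Rescale so that proportional $e_i$ are equal.

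By (A3.2), the line through $\lambda_1$ and $\lambda_i$ contains the third point $\bar\lambda_i$. By transitivity, *the line through any two of the points contains a third.*

The Sylvester–Gallai theorem states that a finite set with this property in a *real* projective space is collinear (see Coxeter 1948). It is false over $\mathbb C$, so we transfer our configuration to real space.

In the basis $\lambda_1,v_2,\dots,v_m$, the points are $[1:0]$ and $[z_i:e_i]$, with $z_i=1/\zeta_i$. Choose a real-linear map $\pi:\mathbb C\to\mathbb R$ that is injective on the set of values $z_i$. Define distinct real points

$$P_1=[1:0],\qquad P_i=[\pi(z_i):e_i]\quad(i\ge2).$$

We check that every pair of these has a third point on its line.

- For $P_1$ and $P_i$, take the point corresponding to $\bar\lambda_i$.
- For $P_i$ and $P_j$ with $e_i=e_j$, take $P_1$.
- If $e_i$ and $e_j$ are independent, the third point on the complex line is not $[1:0]$. So $(z_l,e_l)=\beta(z_i,e_i)+\beta'(z_j,e_j)$ for a third index $l\ge2$. The coefficients $\beta,\beta'$ are real, because $e_i,e_j,e_l$ are real and the first two are independent. Applying $\pi$ shows that $P_i,P_j,P_l$ are collinear.

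The $P_i$ therefore lie on one line through $P_1$. So all the $e_i$ are equal, and the matrix $(R_j(\tau_i))$ has rank two.

This matrix is an invertible Vandermonde matrix times the coefficient matrix of the $R_j$. Hence the $r_j$ span a two-dimensional space over $K$. Taking for $t$ any $r_j\notin K$ gives (3.3), and $K_g=K(t)$.

Finally, $\lambda_i=(a+t_ib)\cdot v$, where the $t_i$ are the conjugates of $t$. By (A3.2), $t_i(x)$ is not real for $i\ge2$. This proves (c).

**Part (d).** Work near a point where $a,b,c$ and the minimal polynomial are defined, $c\neq0$, the roots are distinct, and $t$ is the only real root. If $v$ is real and $(a+t_ib)\cdot v=0$ with $t_i$ not real, then $a\cdot v=b\cdot v=0$. So $\lambda_1(v)=0$.

By (A3.1), $F$ has no zeros outside $\Sigma$ over this neighborhood, and Theorem (3.1) applies. ∎

## APPENDIX 4: PROOFS FOR SECTION 4

For a steady-state criterion,

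$$\nabla g=\ell^{-1}(-y\cdot\nabla\psi,\ \nabla\psi),\qquad\nabla g(x)\cdot x=0 .$$

If $q<\infty$, then $\lambda$ vanishes at $v=x$, and so do all its conjugates. By (A3.1),

$$F(x,v)=F(x,v-x). \tag{A4.1}$$

Since $F$ is homogeneous of degree $q$ in its second argument, the polynomial $x\mapsto F(x,v)$ vanishes to order at least $q$ at $x=v$. For generic $v$ it is nonzero, so its degree is at least $q$. Therefore

$$\kappa\ge\deg F\ge2q. \tag{A4.2}$$

**Proof of Theorem (4.1).** In case (a), let $e=\max_{0\le j<m}\deg b_j$. Then $\nabla g$ is parallel to the vector of homogeneous polynomials $\ell^eb_j(u/\ell)$, $0\le j<m$. These are not all divisible by $\ell$. Any other common factor would give a common factor of the $b_j$ on setting $\ell=1$. So (3.2)(a) gives $\kappa=e+1$.

In case (b), $q>1$. Either $\kappa=\infty$, or $q\ge3$ by (3.2)(b). In the latter case, (A4.2) gives $\kappa\ge6$.

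For (c), the bound $\kappa\ge2$ follows from (A4.2). If $g$ is locally a function of $L_1/L_2$ for linear forms $L_1,L_2$, then $\nabla g$ is parallel to $L_2\nabla L_1-L_1\nabla L_2$. Hence $\kappa\le2$.

The converse is the classical description of foliations of degree zero. If $\kappa=2$, then $q=1$ and $F=b(x)\cdot v$, with $b$ affine and $b(x)\cdot x=0$. So $b(x)=Bx$ for a skew-symmetric matrix $B$.

The form $\omega=b\cdot dx$ is a nowhere vanishing multiple of $dg$ on $U$. Hence $\omega\wedge d\omega=0$, and differentiation gives $d\omega\wedge d\omega=0$. Thus $B$ has rank two, and $\omega=L_2\,dL_1-L_1\,dL_2$ for some linear forms $L_1,L_2$. These do not vanish together on $U$. So $g$ is locally a strictly monotone function of $L_1/L_2$ or of $L_2/L_1$. ∎

**Proof of Corollary (4.2).** For moment criteria, take $Z=(T,Y)$ and $C=\{(s,s^2,\dots,s^p):s\in\mathbb R\}$, so that $y_j$ is the $j$th stationary moment. With $y_0=1$,

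$$\mu_p=\sum_{j=0}^p\binom pj y_j(-y_1)^{p-j}.$$

*Polynomial criteria.* Suppose that $\psi$ is a polynomial of degree $e$ and that one of its partial derivatives is a nonzero constant. Take $b=\nabla\psi$. Euler's identity gives $\deg b_0=e$, so $\kappa=e+1$. This covers the mean plus $c\mu_2$, and also $\mu_p$.

It covers the time-average variance constant too. With scalar costs and $Z=(T,Y,Y^2,YT,T^2)$, that constant is

$$E(Y-y_1T)^2/ET=y_2-2y_1y_3+y_1^2y_4 .$$

*Sharpe ratio.* Here $(b_0,b_1,b_2)=(-y_1y_2,\ 2y_2,\ -y_1)$, so $\kappa=3$.

*Standardized moments.* Take $b=2\mu_2\nabla\mu_p-p\mu_p\nabla\mu_2$. Direct calculation gives

$$b_j=2\binom pj\mu_2(-y_1)^{p-j}\qquad(3\le j\le p),$$

$$b_2=(2-p)\binom p2y_2(-y_1)^{p-2}-p\sum_{j=3}^p\binom pjy_j(-y_1)^{p-j}.$$

These have degree at most $p-1$. Invariance under scaling of the cost gives $\sum_{j\ge1}jy_jb_j=0$. It follows that $\deg b_1\le p-1$ and that

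$$b_0=\sum_{j\ge2}(j-1)y_jb_j .$$

The monomial $y_1^{p-2}y_2^2$ occurs in $b_0$ only through $y_2b_2$, where its coefficient is nonzero. So $\deg b_0=p$.

The irreducible polynomial $b_p=2\mu_2$ does not divide $b_2$, in which the coefficient of $y_p$ is $-p$. The $b_j$ are thus coprime, and $\kappa=p+1$.

*Sums of ratios.* Take $b=(y_2y_4\cdots y_{2p})^2\nabla\psi$. Its components have degree $2p-1$, and $b_0=0$. The only irreducible factors of $b_1$ are among the $y_{2j}$, and $y_{2j}$ does not divide $b_{2j}$. So $\kappa=2p$.

*The $L^p$ penalty.* Here $y_2>0$ and $K_g=K(y_2^{1/p})$. Eisenstein's criterion gives $q=p$, so $\kappa=\infty$ for even $p$.

For odd $p\ge3$, put $\Delta_j=\ell v_j-u_jv_0$. Then $\Sigma$ is given by

$$p\,u_2^{(p-1)/p}\Delta_1+c\,\ell^{(p-1)/p}\Delta_2=0 .$$

Since $p$ is odd, this is exactly the zero set over $U$ of

$$p^pu_2^{p-1}\Delta_1^p+c^p\ell^{p-1}\Delta_2^p .$$

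This polynomial has degree $p$ in $v$. Its coefficient of $v_2^p$ is a constant times a power of $\ell$, and its coefficient of $v_0^p$ is not divisible by $\ell$. By (A3.1), it is a constant multiple of $F$. Its total degree is $3p-1$.

*Mean plus standard deviation.* Here $\partial_1\psi/\partial_2\psi=2\sqrt{\mu_2}/c-2y_1$, and $\mu_2$ is not a square in $K$. So $q=2$ and $\kappa=\infty$. ∎

**Proof of Theorem (4.4).** Write $\theta=\theta_{n-1}$. By independence, (A4.1) and homogeneity,

$$E[\eta_n\mid\mathcal F_{n-1}]=F\Big(x(\theta),\frac{x(\theta+c_n)-x(\theta)}{c_n}\Big)=F(x(\theta),x'(\theta))+O(c_n).$$

Also $E[\eta_n^2\mid\mathcal F_{n-1}]=O(c_n^{-2q})$. Both estimates are uniform on $\Lambda$.

Thus (A1.1) holds with $h=F(x,x')$ and with the summable remainder $O(a_nc_n+a_n^2c_n^{-2q})$. The argument of Appendix 1 gives $\theta_n\to\theta^*$ a.s. ∎
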